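\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pf}{\noindent{\bf Proof. }}

\begin{document}

\title{The price of local estimation in discrete loglinear models depends on the dimension of the lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracy of the maximum likelihood estimate (mle) in a discrete graphical model is governed by the smallest eigenvalue $\kappa^*$ of the Fisher information. That of the composite mle is governed by the smallest eigenvalue $C_{min}$ of the local conditional informations. Massam and Wang (2015) treat both as constants and conclude that the two estimates converge at comparable rates on graphs of bounded degree. We determine how far this conclusion holds when only $\kappa^*$ is assumed to be bounded below.

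It holds in two dimensions. On any graph of at most quadratic growth, $C_{min}\geq\exp(-e^{C/\kappa^*})$, whatever the number $p$ of variables. A doubly exponential dependence on $\kappa^*$ is necessary.

In three dimensions it fails as badly as it can. We construct binary models of finite range on the cubic lattice with $\kappa^*\geq c$ and $C_{min}\leq e^{-cp}$, and we show that the order of this exponent is the worst possible. In these models $O(p^2)$ observations suffice for the global mle, while any estimate computed from an $r$-hop marginal table needs $\exp(cp/r^2)$. Maximizing a conditional composite likelihood jointly still requires $\exp(cp^{1/3})$ observations, even with blocks whose diameter is a fixed fraction of that of the lattice.
\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be an undirected graph with $p$ vertices, and let $X=(X_v,\,v\in V)$ be a vector of categorical variables whose distribution is positive and Markov with respect to $G$. This distribution has the loglinear form
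\begin{equation}\label{model}
P_\theta(x)\propto\exp\langle\theta,f(x)\rangle,
\end{equation}
where the components of $f$ are indicators of marginal cells on the cliques of $G$. We observe $N$ independent copies of $X$ under $\theta=\theta^*$. When $p$ is large the global maximum likelihood estimate (mle) can seldom be computed. A common substitute, going back to Besag (1975), is to fit the conditional distribution of each variable given its neighbours and to combine the results.

Massam and Wang (2015) give rates of convergence for this composite mle and for the global mle when $p$ and $N$ both grow. The first rate involves the smallest eigenvalue $C_{min}$ of the local conditional information matrices, through their assumption (B). The second involves the smallest eigenvalue $\kappa^*$ of the global Fisher information, through their assumption (B$'$). They conclude that the rates are comparable when the degrees of $G$ are bounded. This comparison takes both eigenvalues to be constants. To say that little is lost by working locally, one needs (B) to follow from (B$'$). We therefore ask how small $C_{min}$ can be when the degrees are bounded and $\kappa^*$ is bounded below.

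As far as we know, earlier work leaves this question open. Liang and Jordan (2008) and Liu and Ihler (2012) compare asymptotic variances in a fixed model. Bradley and Guestrin (2012), whose work is the closest to our question, bound the sample complexity of both estimates in terms of such eigenvalues and compare the bounds numerically. Guarantees for local methods usually assume either a lower bound on the conditional information (Ravikumar et al., 2010) or an upper bound on the parameters (Klivans and Meka, 2017; Vuffray et al., 2020); see Gaitonde and Mossel (2023) for extensions. The lower bounds of Santhanam and Wainwright (2012) are exponential in the strength of the interactions, but they apply to all estimates and so do not separate local from global ones. Koehler et al.\ (2022) show that pseudolikelihood does well under approximate tensorization of entropy, a mixing condition. They also show that its continuous analogue, score matching, can be very inefficient once a smoothed indicator of a sparse cut is added to the sufficient statistics. In our setting the sufficient statistics are fixed by the graph and each involves a bounded number of variables.

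Our first contribution is a positive answer on two-dimensional lattices, the running example of Massam and Wang. Theorem \ref{plane} states that on any graph of at most quadratic growth
\[
\|\theta^*\|_\infty\leq e^{C/\kappa^*}\qquad\mbox{and}\qquad C_{min}\geq\exp(-e^{C/\kappa^*}).
\]
These bounds do not involve $p$ and require no mixing condition. On such graphs (B) can thus be replaced by (B$'$).

Our second contribution is a construction showing that this cannot be extended. On any graph of bounded degree we have $C_{min}\geq\exp(-Cp/\sqrt{\kappa^*})$ (Theorem \ref{general}). Theorem \ref{main} gives binary models of finite range in three dimensions with $\kappa^*\geq c$ and $C_{min}\leq e^{-cp}$. The loss is not peculiar to conditional likelihoods: two such models differ by $cp$ in one parameter, yet their marginal distributions around that parameter are exponentially close. In two dimensions the same construction has $\kappa^*\geq c/\log^2p$, so the double exponential above is needed.

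The proofs borrow several ideas. The comparison of bulk fluctuations with a boundary energy in Theorem \ref{plane} is that of Imry and Ma (1975) and Aizenman and Wehr (1990), and the logarithm that decides it is the one found in planar matching by Ajtai et al.\ (1984). The construction uses secret sharing as in the private circuits of Ishai et al.\ (2003), the frustrated cycles behind the cycle inequalities of Barahona and Mahjoub (1986), and the interpolation of fluxes of Raviart and Thomas (1977). It is well known that circuits can be encoded in spin systems (see De las Cuevas and Cubitt, 2016). The usual encodings make the Fisher information nearly singular, and our main task is to avoid this.

Section 2 fixes the notation. Section 3 gives the lower bounds on $C_{min}$ and Section 4 the construction. Section 5 draws the consequences for sample sizes. The longer proofs are in the Appendix.

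\section{Preliminaries}
\subsection{Discrete graphical models and their information matrices}
Each $X_v$ takes between $2$ and $q$ values, one of which is called $0$. The support of a cell $j$ is $S(j)=\{v:j_v\neq0\}$, and $J$ is the set of cells whose support is a nonempty clique of $G$, not necessarily maximal. We use the baseline parametrization, in which $f=(f_j,\,j\in J)$ and $f_j(x)$ is the indicator of $x_{S(j)}=j_{S(j)}$. For binary variables $f_j(x)=\prod_{v\in S(j)}x_v$. We write $\|\cdot\|$ for the Euclidean norm and $B(v,r)$ for the set of vertices within $r$ hops of $v$.

Let $J_v=\{j\in J:v\in S(j)\}$. The conditional distribution of $X_v$ given the other variables depends only on $\theta_{J_v}$, and its information matrix at $\theta^*$ is $\mathcal I_v=\E\Cov(f_{J_v}(X)\mid X_{V\setminus v})$. We set
\[
\kappa^*=\lambda_{min}\big(\Cov f(X)\big),\qquad C_{min}=\min_{v\in V}\lambda_{min}(\mathcal I_v).
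\]
Note that $0<\kappa^*\leq1/4$. Massam and Wang define $C_{min}$ with a sample average in place of the expectation. Remark \ref{sample} shows that this makes no difference to our results.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $q$ and on the stated bounds on the degree or growth of $G$, or, in the construction, on the dimension $d$.

\subsection{Local estimates}
The {\it composite mle} $\hat\theta$ is obtained by maximizing the conditional likelihood at each vertex $v$ and then averaging, for each $j$, the estimates of $\theta_j$ from the vertices of $S(j)$. The global mle is denoted by $\hat\theta^G$. Our negative results cover two wider classes.

\begin{definition}
An estimate of $\theta_j$ is $r$-local at $v$ if it depends on the data only through the $B(v,r)$-marginal table.
\end{definition}
Estimates from $r$-hop conditional or marginal likelihoods, relaxed or not, combined with weights computed from the same tables, are $(r+1)$-local at any $v\in S(j)$.

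\begin{definition}
A conditional composite loglikelihood is a function
\[
\theta\mapsto\sum_{A}c_A\sum_{n=1}^N\log P_\theta\big(x^{(n)}_A\mid x^{(n)}_{V\setminus A}\big),
\]
where the blocks $A$ cover $V$ and the weights $c_A$ are positive.
\end{definition}
The joint maximizer of such a function can use data from the whole graph.

\section{Lower bounds on the conditional information}
\subsection{Graphs of bounded degree}
In this section the degrees of $G$ are at most $\Delta$. We begin with two familiar facts.

\begin{lemma}\label{easy}
We have $\kappa^*\geq C_{min}/(\Delta+1)$ and $C_{min}\geq\exp(-C(1+\|\theta^*\|_\infty))$.
\end{lemma}
\pf Colour $G$ properly with $\Delta+1$ colours. Given the variables outside a colour class $W$, those in $W$ are independent, and each $f_j$ involves at most one of them. Hence $\Var\langle\gamma,f\rangle\geq C_{min}\sum_{v\in W}\|\gamma_{J_v}\|^2$. Averaging over the classes gives the first bound.

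Only boundedly many $f_j$ involve $B(v,1)$, so each cell of the $B(v,1)$-marginal table has probability at least $\pi=\exp(-C(1+\|\theta^*\|_\infty))$. Let $g=\sum_{j\in J_v}\gamma_jf_j$. By M\"obius inversion, $|g(x)|\geq c\|\gamma\|$ at some cell $x$ of this table, while $g$ vanishes when $x_v$ is replaced by $0$. These two cells give $\E\Var(g\mid X_{V\setminus v})\geq\pi g(x)^2/2$. $\square$
\vspace{2mm}

To bound $C_{min}$ in terms of $\kappa^*$, it is therefore enough to bound $\theta^*$. Let $H=\langle\theta^*,f\rangle$ and, for a nonempty $U\subseteq V$, let
\[
R_U(x)=\max\{H(x'):x'_{V\setminus U}=x_{V\setminus U}\}-H(x).
\]
\begin{lemma}\label{excess}
For every $\theta^*$ we have $\E R_U(X)^2\leq C|U|^2$.
\end{lemma}
\pf Given $X_{V\setminus U}$, at most $q^{|U|}$ cells are possible, and the cell $x$ has conditional probability at most $e^{-R_U(x)}$. Thus $P(R_U>|U|\log q+s)\leq e^{-s}$ for $s\geq0$. $\square$

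\begin{theorem}\label{general}
We have $\|\theta^*\|\leq Cp/\sqrt{\kappa^*}$ and $C_{min}\geq\exp(-Cp/\sqrt{\kappa^*})$.
\end{theorem}
\pf By Lemma \ref{excess}, $\kappa^*\|\theta^*\|^2\leq\Var H\leq\E R_V^2\leq Cp^2$. Now apply Lemma \ref{easy}. $\square$

\subsection{Graphs of quadratic growth}
We say that $G$ has {\it quadratic growth}, with constant $A_0$, if $|B(v,r)|\leq A_0r^2$ for all $v$ and all $r\geq1$. The four-neighbour lattices satisfy this with $A_0=5$. Any graph on a subset of $\mathbb Z^2$ with edges of bounded length satisfies it with some $A_0$.

\begin{theorem}\label{plane}
If $G$ has quadratic growth, then
\[
\|\theta^*\|_\infty\leq e^{C/\kappa^*}\qquad\mbox{and}\qquad C_{min}\geq\exp(-e^{C/\kappa^*}),
\]
where $C$ depends only on $A_0$ and $q$.
\end{theorem}
The proof is in the Appendix. Its idea is that, when the parameters are large, a typical cell nearly maximizes $H$ in each region given what lies outside. The part of $H$ carried by a region can then fluctuate only by a boundary term. In the plane this cannot hold at many scales at once if $\kappa^*$ is bounded below.

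\begin{remark}
By Lemma \ref{easy} and Theorem \ref{plane}, for a sequence of models with fixed $A_0$ and $q$, the three conditions $\inf\kappa^*>0$, $\inf C_{min}>0$ and $\sup\|\theta^*\|_\infty<\infty$ are equivalent.
\end{remark}

\section{Models in which the parameter cannot be estimated locally}
In a graphical model every function of a clique is a sufficient statistic. A nearly deterministic constraint inside a clique therefore makes $\kappa^*$ small. We first show how to hide such constraints, so that only one chosen statistic per site has to fluctuate. We then choose these statistics.

\subsection{From local systems to graphical models}\label{sim}
\begin{definition}
A local system of size $K$ consists of a vector of bits $\xi=(\xi_b)$, a finite set $\Lambda$ of sites and, for each $y\in\Lambda$, a set $\B_y$ of bits, an integer-valued function $T_y$ of these bits and a weight $w_y>0$. Here $K$ is an integer, $|\B_y|\leq K$, $|T_y|\leq K$, and each bit lies in at most $K$ of the sets $\B_y$. The law of the system is $\mu(\xi)\propto\exp(-\sum_yw_yT_y(\xi))$.
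\end{definition}
We attach a binary graphical model to such a system in three steps. Constants in this subsection depend only on $K$.
\vspace{2mm}

\noindent{\it Step 1: features.} Let $M$ be the least power of two exceeding $4K+1$. Add to each $\B_y$ a set of $\log_2M$ new bits, read as a number $\omega_y\in\{0,\ldots,M-1\}$, and write $\zeta=(\xi,\omega)$. The integer $n_y=2(T_y+K)+1$ is odd and lies between $1$ and $M-1$. The {\it features} of $y$ are
\[
F_{y,\alpha}={\bf 1}\{(\alpha+\omega_y)\bmod M<n_y\},\qquad\alpha=0,\ldots,M-1.
\]
Their sum is $n_y$. For a feature $F$ of $y$ we put $w_F=w_y$.
\vspace{2mm}

\noindent{\it Step 2: shares.} Replace each bit $\zeta_b$ by three {\it shares}, with $\zeta_b=a_{b,1}\oplus a_{b,2}\oplus a_{b,3}$, where $\oplus$ is addition modulo 2. For a feature $F$ of $y$, let $\ell=2\cdot3^{|\B_y|}$. List as $A_1,A_3,\ldots,A_{\ell-1}$ the sets formed by choosing one share of each bit of $\B_y$. For even $i$ put $A_i=A_{i-1}\cap A_{i+1}$, with indices taken modulo $\ell$. Write $F$ as a multilinear polynomial modulo 2 in the bits and expand it in the shares. Each monomial contains at most one share of each bit, so
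\[
F=P_1\oplus\cdots\oplus P_\ell,
\]
where $P_i$ depends only on the shares in $A_i$ and $P_i=0$ for even $i$.
\vspace{2mm}

\noindent{\it Step 3: cycles.} For each feature add binary variables $z_{F,1},\ldots,z_{F,\ell}$, and put
\[
e_{F,i}=z_{F,i}\oplus z_{F,i+1}\oplus P_i\in\{0,1\}.
\]
We say that there is a {\it defect} at $i$ when $e_{F,i}=1$. The vertices of $G$ are the shares and the $z_{F,i}$. Its edges are those needed to make each $A_i\cup\{z_{F,i},z_{F,i+1}\}$ a clique, so its degrees are bounded. The distribution is
\begin{equation}\label{compiled}
P_{\theta^*}(a,z)\propto\exp\Big(-\sum_F\beta_F\sum_{i=1}^\ell e_{F,i}\Big),\qquad\tanh^\ell(\beta_F/2)=\tanh(w_F/4).
\end{equation}

Given $a$, the map $z_F\mapsto e_F$ is two-to-one onto the vectors of parity $F$. The ratio of the total weight of the odd vectors to that of the even vectors is
\[
\frac{(1+e^{-\beta_F})^\ell-(1-e^{-\beta_F})^\ell}{(1+e^{-\beta_F})^\ell+(1-e^{-\beta_F})^\ell}=e^{-w_F/2}.
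\]
This ratio also equals $\tanh(\ell\operatorname{artanh}e^{-\beta_F})$, which lies between $e^{-\beta_F}$ and $\ell e^{-\beta_F}$. Hence
\begin{equation}\label{beta}
w_F\leq2\beta_F\leq w_F+C.
\end{equation}
Since $\sum_Fw_FF/2$ and $\sum_yw_yT_y$ differ by a constant, \eqref{compiled} can be sampled as follows. Draw $\xi$ from $\mu$, draw $\omega$ uniformly, and draw the shares uniformly given $\zeta$. Then, independently for each feature, draw $e_F$ from an exchangeable law that depends on $a$ only through the value of $F$, and choose one of the two corresponding $z_F$ at random. The number of defects is at least $F$, and
\begin{equation}\label{surplus}
P\Big(\sum_ie_{F,i}>F\;\Big|\;a\Big)\leq2^\ell e^{-2\beta_F}\leq Ce^{-w_F}.
\end{equation}

\begin{lemma}\label{compile}
There are $c>0$ and $w_*$, depending only on $K$, with the following property. If all weights are at least $w_*$ and $\Cov_\mu(T)\succeq\lambda\,\Id$ with $0<\lambda\leq1$, then the distribution \eqref{compiled} has $\kappa^*\geq c\lambda$ in the graphical model of $G$.
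\end{lemma}
The proof is in the Appendix. No upper bound on the weights is needed.

\subsection{A local system on a chain of cubes}
Fix $d\geq2$, let $h$ be large and put $n=2^h$. The set of sites $\Lambda$ is the disjoint union of the cubes $\Lambda_m=\{1,\ldots,2^m\}^d$, $m=0,\ldots,h$. The only site of $\Lambda_0$ is the {\it root} $o$. The sites $y\in\Lambda_h$ with $y_1=n$ are the {\it exits}.

If $y_i>1$, the {\it predecessor} $y^i$ of $y$ in direction $i$ is obtained by decreasing $y_i$ by one. If $y\in\Lambda_m$ with $m\geq1$ and $y_1=1$, we put
\[
y^1=(2^{m-1},\lceil y_2/2\rceil,\ldots,\lceil y_d/2\rceil)\in\Lambda_{m-1}.
\]
In the remaining cases there is no predecessor, and terms involving $y^i$ are read as $0$. We call $y$ a {\it successor} of $y^i$ and say that the two sites are {\it adjacent}. For a number $w$ chosen below, the weights are
\[
w_y=2^{(d-1)(h-m)}w,\qquad y\in\Lambda_m.
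\]
If a site has successors in direction $i$, its weight is then the sum of theirs.

Each bit is stored at a site. A {\it circuit} consists of bits called {\it coins} and {\it gates}. Each gate has a rule, which is a function of other bits stored at the same site or at adjacent sites. The dependence between gates is acyclic, and no gate in $\Lambda_m$ reads a bit in $\Lambda_{m+1}$. A gate is {\it faulty} if its value differs from that given by its rule. Put
\[
\lambda_h=1\ \mbox{ if }d\geq3,\qquad\lambda_h=h^{-2}\ \mbox{ if }d=2.
\]

\begin{lemma}\label{flux}
There is a circuit with at most $C$ bits per site, and there are functions $\psi_i(y)\in\{-1,0,1\}$ of the bits stored at $y$, identically zero if $y$ has no successor in direction $i$, with the following property. Let $D_y=\sum_{i=1}^d(\psi_i(y)-\psi_i(y^i))$. If the coins are independent and fair and no gate is faulty, then
\[
\gamma_o^2+\Var\Big(\sum_y\gamma_yD_y\Big)\geq c\lambda_h\|\gamma\|^2\qquad\mbox{for all }\gamma\in\R^\Lambda.
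\]
\end{lemma}
Thus $\psi$ is a bounded random flux whose divergence fluctuates at least as much as white noise, up to the factor $c\lambda_h$ and apart from one direction. This is where the dimension matters. The missing direction is that of the weights, since $\sum_yw_yD_y=0$ identically.

To supply that direction we add two groups of bits, and we define two systems $\nu=1,2$ at once.
\begin{itemize}
\item Each site stores a {\it phase bit} $t_y$. The bit $t_o$ is a coin, and for $y\neq o$ the bit $t_y$ is a gate with rule $t_y=t_{y^1}$.
\item Each site of $\Lambda_h$ stores two further bits $t'_{y,1},t'_{y,2}$. For $l\leq\nu$, the bit $t'_{y,l}$ is called faulty if $t'_{y,l}>t_y$. In system 1, the bit $t'_{y,2}$ is an unused coin.
\end{itemize}
Let $\varphi_y$ be the number of faulty bits stored at $y$, and put
\[
T_y=D_y+t_y-t_{y^1}+3\varphi_y.
\]
Let $\B_y$ consist of the bits stored at $y$ and at the adjacent sites in the same or the preceding cube. Both systems have a common size $K$ depending only on $d$. By the choice of the weights, for every configuration,
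\begin{equation}\label{energy}
\sum_yw_yT_y=w\sum_{y\ \rm exit}t_y+3\sum_yw_y\varphi_y.
\end{equation}
Without faults there are two phases. The phase $t\equiv1$ costs an energy $w_o$, but it frees $\nu n^d$ bits in the last cube. We choose $w$ so that these two effects cancel.

\begin{lemma}\label{balance}
For $h$ large and $\nu=1,2$, there is a $w$ with $|w-\nu n\log2|\leq1$ for which the following holds under $\mu$.
\begin{enumerate}
\item[(1.)] The coins, together with the fault indicators of all gates other than the phase bits of $\Lambda_h$, are mutually independent. The coins are fair, and such a gate stored at $y$ is faulty with probability at most $e^{-3w_y}$.
\item[(2.)] The probability that some bit is faulty is at most $Cn^d2^{-n}$.
\item[(3.)] $\Cov_\mu(T)\succeq c\lambda_h\Id$.
\end{enumerate}
\end{lemma}
Lemmas \ref{flux} and \ref{balance} are proved in the Appendix.

\subsection{The resulting graphical models}
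Applying Section \ref{sim} to the two systems gives our main result, whose proof is completed in the Appendix.

\begin{theorem}\label{main}
Let $d\geq2$, $V=\{1,\ldots,L\}^d$ and $p=L^d$. For every large $L$ there are a graph $G$ on $V$ with edges of length at most $C$, a vertex $v_0$, an index $j_0\in J_{v_0}$ and two parameters $\theta^{(1)},\theta^{(2)}$ of the binary graphical model of $G$ with the following properties.
\begin{enumerate}
\item[(1.)] At both parameters,
\[
C_{min}\leq e^{-cp}\qquad\mbox{and}\qquad\kappa^*\geq\begin{cases}c&\mbox{if }d\geq3,\\ c/\log^2p&\mbox{if }d=2.\end{cases}
\]
\item[(2.)] We have $\theta^{(2)}_{j_0}-\theta^{(1)}_{j_0}\geq cp$. For $1\leq r\leq cL$, the two distributions of $X_{B(v_0,r)}$ are within $\exp(-cp/r^{d-1})$ in total variation.
\item[(3.)] Under either parameter, with probability at least $1-Ne^{-cL}$, no conditional composite loglikelihood whose blocks have Euclidean diameter at most $cL$ attains its supremum.
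\end{enumerate}
\end{theorem}

\begin{remark}
For $d=3$, the exponent in Theorem \ref{general} has the right order in $p$. For $d=2$ the graph has quadratic growth. For arbitrarily small $\kappa$ we thus obtain models of quadratic growth with $\kappa^*\geq\kappa$ and $C_{min}\leq\exp(-e^{c/\sqrt\kappa})$, to be compared with the lower bound $\exp(-e^{C/\kappa})$ of Theorem \ref{plane}.
\end{remark}

\section{Sample sizes for the global and local estimates}
The next proposition is a version of Theorems 5.1 and 5.2 of Massam and Wang (2015) that involves only $\kappa^*$ and $C_{min}$. The argument is standard (see also Bach, 2010) and is included in the Appendix for completeness.

\begin{proposition}\label{rates}
Let $0<\delta<1$ and $p\geq2$.
\begin{enumerate}
\item[(1.)] If $N\geq36|J|^2/(\delta\kappa^*)$, then with probability at least $1-\delta$ the global mle exists and $\|\hat\theta^G-\theta^*\|\leq6\sqrt{|J|/(\delta\kappa^*N)}$.
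\item[(2.)] If the degrees are bounded and $N\geq CC_{min}^{-2}\log p$, then with probability at least $1-1/p$ the composite mle exists and $\|\hat\theta-\theta^*\|_\infty\leq CC_{min}^{-1}\sqrt{\log p/N}$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{samples}
Let $0<\varepsilon\leq1$.
\begin{enumerate}
\item[(1.)] The composite mle satisfies $\|\hat\theta-\theta^*\|_\infty\leq\varepsilon$ with probability at least $1-1/p$ as soon as
\[
N\geq\begin{cases}\varepsilon^{-2}\exp(e^{C/\kappa^*})\log p&\mbox{on graphs of quadratic growth,}\\ \varepsilon^{-2}\exp(Cp/\sqrt{\kappa^*})&\mbox{on graphs of bounded degree.}\end{cases}
\]
\item[(2.)] In the models of Theorem \ref{main} with $d=3$, if $N\geq Cp^2$, then with probability at least $0.99$ the global mle exists and $\|\hat\theta^G-\theta^*\|\leq C\sqrt{p/N}$.
\item[(3.)] In the same models, let $1\leq r\leq cp^{1/3}$ and $N\leq\frac13\exp(cp/r^2)$. Under one of the two parameters, any given estimate of $\theta_{j_0}$ that is $r$-local at $v_0$ is in error by at least $cp/2$ with probability at least $1/3$.
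\end{enumerate}
\end{theorem}
\pf Parts (1.) and (2.) follow from Proposition \ref{rates} and Theorems \ref{general}, \ref{plane} and \ref{main}, since $|J|\leq Cp$. In (3.), the two laws of the marginal table are within $1/3$ in total variation. The estimate cannot be at distance less than $cp/2$ from both values of $\theta_{j_0}$, so the two probabilities of error add up to at least $2/3$. $\square$
\vspace{2mm}

Part (3.) shows that replacing conditional likelihoods by exact marginal likelihoods on the same neighbourhoods does not help. Joint maximization does not close the gap either. By Theorem \ref{main}(3.), for $Cp^2\leq N\leq\exp(cp^{1/3})$ the global mle exists and is accurate with probability at least $0.98$, while on the same event no conditional composite likelihood with blocks of diameter at most $cp^{1/3}$ has a maximum.

\begin{remark}\label{sample}
The proof of Theorem \ref{main} bounds a conditional variance for every value of the conditioning variables. The bound $C_{min}\leq e^{-cp}$ therefore holds for the sample version of $C_{min}$, for every sample. Conversely, the proof of Proposition \ref{rates}(2.) shows that, under its hypotheses, the sample version is at least half the population version with probability at least $1-1/p$.
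\end{remark}

\section{Conclusion}
Bounded degree and a Fisher information bounded away from singularity are not enough to make local estimation competitive with the global mle. The outcome depends on the large-scale geometry of the graph. In two dimensions, $O(\log p)$ observations suffice for the composite mle to estimate every parameter to a fixed accuracy. In three dimensions the worst-case number is $e^{\Theta(p)}$, a fixed power of the number of cells in the full table, although the global mle needs only $O(p^2)$.

Two questions remain open. Our models have a bounded but large range and contain higher-order interactions, and we do not know whether the nearest-neighbour Ising model on $\mathbb Z^3$ can behave in the same way. In two dimensions, the largest $\kappa^*$ compatible with $C_{min}\leq e^{-cp}$ lies between the orders $1/\log^2p$ and $1/\log p$, and we have not determined it.

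\section{Appendix}
\subsection{Proof of Theorem \ref{plane}}
Assign each $j\in J$ to one vertex of $S(j)$. Let $H_v=\sum\theta_j^*f_j$ and $\vartheta_v=(\sum\theta_j^{*2})^{1/2}$, both sums being over the indices assigned to $v$. Then $H=\sum_vH_v$, the function $H_v$ depends only on $x_{B(v,1)}$, and $|H_v|\leq C\vartheta_v$. By the definition of $\kappa^*$,
\begin{equation}\label{covH}
\Cov\big(H_v(X),\,v\in V\big)\succeq\kappa^*\operatorname{diag}(\vartheta_v^2).
\end{equation}
Fix a vertex $v_*$ and put $W(r)=\sum_{v\in B(v_*,r)}\vartheta_v^2$. Let $r\geq0$ and $\rho\geq2$ be integers, and let $U=B(v_*,r+\rho)$. Let $X'$ be an independent copy of $X$, and put
\[
Z_v=H_v(X')-H_v(X),\qquad R=\max(R_U(X),R_U(X')).
\]

\noindent{\it Sums over sets.} For $S\subseteq U$, let $\partial S$ be the set of $v$ such that $B(v,1)$ meets both $S$ and $V\setminus S$. The cell $X''=(X'_S,X_{V\setminus S})$ satisfies $H(X'')-H(X)\leq R$. The quantity $H_v(X'')-H_v(X)-{\bf 1}_{v\in S}Z_v$ vanishes for $v\notin\partial S$, and its absolute value is at most $C\vartheta_v$ otherwise. Using this also with $X$ and $X'$ exchanged, we get
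\[
\Big|\sum_{v\in S}Z_v\Big|\leq R+C\sum_{v\in\partial S}\vartheta_v\qquad\mbox{for all }S\subseteq U.
\]

\noindent{\it Sums against functions.} Let $\phi\in\R^V$ vanish outside $U$, and put
\[
\mathcal E(\phi)=\sum_{(u,v)\in E}(\phi_u-\phi_v)^2+\rho^{-3}\sum_v\phi_v^2 .
\]
Write $\phi=\int_0^\infty({\bf 1}_{\phi>s}-{\bf 1}_{\phi<-s})\,ds$ and apply the last bound to each level set. With the Cauchy--Schwarz inequality, this gives
\begin{align*}
|\langle\phi,Z\rangle|&\leq2R\|\phi\|_\infty+C\sum_v\vartheta_v\Big(\max_{B(v,1)}\phi-\min_{B(v,1)}\phi\Big)\\
&\leq C\Big(\rho^{3/2}R+W(r+\rho+1)^{1/2}\Big)\mathcal E(\phi)^{1/2}.
\end{align*}
This holds for all such $\phi$ simultaneously. Let $\Gamma$ be the inverse of the matrix of the positive definite form $\mathcal E$ on $\R^U$. Then $Z_U^t\Gamma Z_U=\sup_\phi\langle\phi,Z\rangle^2/\mathcal E(\phi)$. Taking expectations and using \eqref{covH} and Lemma \ref{excess}, we obtain
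\begin{equation}\label{trace}
2\kappa^*\sum_{v\in U}\Gamma_{vv}\vartheta_v^2\leq\E\,Z_U^t\Gamma Z_U\leq CW(r+\rho+1)+C\rho^3(r+\rho)^4.
\end{equation}

\noindent{\it The diagonal of $\Gamma$.} For $v\in B(v_*,r)$, let $\phi_u=\max\{0,\log(\rho/(1+\operatorname{dist}(u,v)))\}$. This function vanishes outside $U$, and $\phi_v=\log\rho$. An edge whose nearer end is at distance $s$ from $v$ contributes at most $(1+s)^{-2}$ to $\mathcal E(\phi)$, and nothing if $s\geq\rho$. By quadratic growth, each dyadic range of $1+s$ contributes at most $C$ in all. The second term of $\mathcal E(\phi)$ is at most $A_0\rho^{-1}\log^2\rho$. Thus $\mathcal E(\phi)\leq C\log\rho$, and $\Gamma_{vv}\geq\phi_v^2/\mathcal E(\phi)\geq c\log\rho$.
\vspace{2mm}

\noindent{\it Iteration.} Take $\rho=\lceil e^{C_1/\kappa^*}\rceil$ with $C_1$ a large enough constant. Then \eqref{trace} gives
\[
W(r)\leq\tfrac12W(r+\rho+1)+\rho^3(r+\rho)^4\qquad\mbox{for all }r\geq0.
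\]
Since $G$ is finite, $W$ is bounded, and iterating from $r=0$ yields
\[
\vartheta_{v_*}^2=W(0)\leq\sum_{m\geq0}2^{-m}\rho^3(m+1)^4(\rho+1)^4\leq C\rho^7.
\]
As $v_*$ is arbitrary and $\kappa^*\leq1/4$, we have $\|\theta^*\|_\infty\leq e^{C/\kappa^*}$. The bound on $C_{min}$ follows from Lemma \ref{easy}. $\square$

\subsection{Proof of Lemma \ref{compile}}
\noindent{\it The features.} We first show that
\begin{equation}\label{covF}
\Var\Big(\sum_F\gamma_FF\Big)\geq c\lambda\sum_F\gamma_F^2\qquad\mbox{for all real }(\gamma_F).
\end{equation}
Let $\bar\gamma_y$ be the average of $\gamma_{y,\alpha}$ over $\alpha$. Given $\xi$, the sums $\sum_\alpha\gamma_{y,\alpha}F_{y,\alpha}$ are independent. As a function of $\omega_y$, each is the cyclic correlation of $(\gamma_{y,\alpha})_\alpha$ with the indicator of $\{0,\ldots,n_y-1\}$. Since $n_y$ is odd and $M$ is a power of two, no Fourier coefficient of this indicator vanishes. The conditional variance of the sum is therefore at least $c\sum_\alpha(\gamma_{y,\alpha}-\bar\gamma_y)^2$. Its conditional mean is $n_y\bar\gamma_y$, and $\Var(\sum_yn_y\bar\gamma_y)\geq4\lambda\sum_y\bar\gamma_y^2$. This proves \eqref{covF}.
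\vspace{2mm}

\noindent{\it The functions in the model.} Let $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ refer to $L^2$ of the uniform distribution, and let $\chi_S=\prod_{v\in S}(1-2x_v)$. Call a function of the shares {\it thin} if it is a linear combination of characters $\chi_S$ in which $S$ contains at most one share of each bit. Given $\zeta$, any collection containing at most two shares of each bit is uniformly distributed. Hence
\begin{equation}\label{thin}
\E(uu'\mid\zeta)=\langle u,u'\rangle_0\qquad\mbox{for thin }u,u'.
\end{equation}

Let $\gamma\in\R^J$. Up to a constant, $\langle\gamma,f\rangle$ equals $g=\sum_S\hat g_S\chi_S$, the sum being over the nonempty cliques. Since $\gamma_j=(-2)^{|S(j)|}\sum_{S\supseteq S(j)}\hat g_S$ and the degrees are bounded, $\|\gamma\|^2\leq C\|g\|_0^2$. It is thus enough to prove that $\Var g\geq c\lambda\|g\|_0^2$.

Two shares of the same bit are never adjacent in $G$. Two cycle variables are adjacent only if they are consecutive on one cycle, and $\ell\geq4$. The common neighbours of $z_{F,i}$ and $z_{F,i+1}$ are exactly the shares in $A_i$. Since $P_i$ depends only on $A_i$, we can write
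\[
g=g_0+\sum_Fg_F,\qquad g_F=\sum_i(-1)^{z_{F,i}}u_{F,i}+\sum_i(-1)^{e_{F,i}}v_{F,i}.
\]
Here $g_0$ and the $u_{F,i}$ are thin, $g_0$ has uniform mean zero, $v_{F,i}$ depends only on $A_i$, and
\begin{equation}\label{norm}
\|g\|_0^2=\|g_0\|_0^2+\sum_{F,i}\big(\|u_{F,i}\|_0^2+\|v_{F,i}\|_0^2\big).
\end{equation}
Let $v^\circ_{F,i}$ be $v_{F,i}$ minus its uniform mean, and let $\bar v_F$ be the average of these means over $i$. We bound the terms of \eqref{norm} by three conditionings.
\vspace{2mm}

\noindent{\it Variance given the shares.} Given $a$, the $g_F$ are independent. If $F=1$, the $2\ell$ values of $z_F$ with a single defect are the most likely ones, so each has probability at least $2^{-\ell}$. Suppose that $g_F$ is constant on them. Flipping all the $z_{F,i}$ changes the sign of the first sum in $g_F$ and preserves the second, so the first sum vanishes on these values. Flipping $z_{F,i}$ alone moves a defect from $i-1$ to $i$, so $u_{F,i}(a)=0$. With the defect at $i$ the second sum is $\sum_{i'}v_{F,i'}-2v_{F,i}$, so the $v_{F,i}(a)$ are all equal. Comparing quadratic forms in bounded dimension, we deduce that
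\[
\Var(g_F\mid a)\geq cF\Big(\sum_iu_{F,i}^2+\sum_{i,i'}(v_{F,i}-v_{F,i'})^2\Big).
\]
We take expectations, using \eqref{thin} and $P(F=1)\geq1/M$. For each $i$ there is an $i'$ with $A_{i'}\cap A_i=\emptyset$, and then $\|v_{F,i}-v_{F,i'}\|_0\geq\|v^\circ_{F,i}\|_0$. The differences of the means are bounded by the same norms. Therefore
\begin{equation}\label{first}
Y:=\sum_{F,i}\big(\|u_{F,i}\|_0^2+\|v_{F,i}-\bar v_F\|_0^2\big)\leq C\Var g.
\end{equation}

\noindent{\it Variance given the bits.} We have $\E(g\mid a)=g_0+\sum_Fm_F\sum_iv_{F,i}$, where $m_F=\E((-1)^{e_{F,1}}\mid a)\in[-1,1]$ depends only on the value of $F$. For fixed $\zeta$ this is a thin function. By \eqref{thin}, its variance given $\zeta$ is
\[
\Big\|g_0+\sum_Fm_F\sum_iv^\circ_{F,i}\Big\|_0^2\geq\tfrac12\|g_0\|_0^2-CY,
\]
because each character occurs in boundedly many of the $v^\circ_{F,i}$. The expectation of this variance is at most $\Var g$, so
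\begin{equation}\label{second}
\|g_0\|_0^2\leq C\Var g.
\end{equation}

\noindent{\it Mean given the bits.} By \eqref{thin} again,
\[
\E(g\mid\zeta)=\sum_F\ell m_F\bar v_F=\mbox{const}-2\sum_F\tau_F\bar v_FF,
\]
where $\tau_F=\E(\sum_ie_{F,i}\mid F=1)-\E(\sum_ie_{F,i}\mid F=0)$. By \eqref{surplus}, $\tau_F\geq1/2$ if $w_*$ is large enough. Then \eqref{covF} gives $\Var g\geq c\lambda\sum_F\bar v_F^2$. Together with \eqref{norm}, \eqref{first} and \eqref{second}, this proves the lemma. $\square$

\subsection{Proof of Lemma \ref{flux}}
\noindent{\it The random flux.} Divide $\Lambda_m$ into dyadic cubes. A cube of {\it level} $k$ has side $2^k$ and, if $k\geq1$, has $2^d$ children. Cubes of level 0 are identified with sites. An {\it inner face} is a face shared by two children of the same cube. Put $\epsilon_k=2^{-b_k}$, where
\[
b_k=1+\lfloor k/2\rfloor\ \mbox{ if }d\geq3,\qquad b_k=1+\min(k,\lfloor\log_2h\rfloor)\ \mbox{ if }d=2.
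\]
In both cases $\epsilon_k\leq1/2$ and $\sum_{k\leq h}\epsilon_k\leq3$, and
\begin{equation}\label{eps}
\pi_k:=\prod_{k'<k}(1-\epsilon_{k'})\geq e^{-6}\quad(k\leq h+1),\qquad4^{-k}\epsilon_k^2\geq\tfrac14\lambda_h2^{-kd}.
\end{equation}
We use the following independent variables: a fair sign $s_m$ for $0\leq m<h$, a fair sign $s_\Phi$ for each inner face $\Phi$, and, for each cube $Q$ of level $k$, a fair sign $\tau_Q$ and a switch $\eta_Q\in\{0,1\}$ with mean $\epsilon_k$. We put $s_{-1}=s_h=0$.

Each cube $Q$ carries values $\sigma_Q(i,\pm)\in\{-1,0,1\}$ on its upper and lower faces in each direction $i$. For $Q=\Lambda_m$ we put
\[
\sigma_Q(1,-)=s_{m-1},\qquad\sigma_Q(1,+)=(1-\eta_Q)s_m,
\]
and the other values are $0$. For a child $Q$ of a cube $P$ we put
\[
\sigma_Q(i,\pm)=\begin{cases}(1-\eta_Q)\,\sigma_P(i,\pm)&\mbox{if this face lies in a face of }P,\\ \eta_Qs_\Phi+(1-\eta_Q)\,\sigma_P(i,\tau_Q)&\mbox{if this face is the inner face }\Phi.\end{cases}
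\]
Finally, $\psi_i(y)=\sigma_y(i,+)$ if $y$ has a successor in direction $i$. If it has none, $\psi_i(y)=0$, which is also the value that the recursion gives to $\sigma_y(i,+)$.
\vspace{2mm}

\noindent{\it The circuit.} We store a value in $\{-1,0,1\}$ as the difference of two bits. The {\it centre} of a cube of level $k\geq1$ is its site whose coordinates are all odd multiples of $2^{k-1}$. A site is its own centre. The centre of $P$ stores $\sigma_P$, $\tau_P$ and the signs of the inner faces between the children of $P$. Chains of copying gates carry what is needed to the centre of each child, along a path that adjusts one coordinate at a time. The switch $\eta_P$ is the product of $b_k\leq k+1$ coins. It is accumulated, one coin per site, along an axis-parallel segment of $P$ ending at the centre; there is room because $k+1\leq2^{k-1}+1$ for $k\geq1$.

Since $d\geq2$, each site used in this way by a cube of level $k\geq2$ has a coordinate that is an odd multiple of $2^{k-1}$ or of $2^{k-2}$. A site lies in one cube of each level, so it is used by at most $2d+2$ cubes. The sign $s_m$ is a coin at the centre of $\Lambda_m$. It is copied to the centre of $\Lambda_{m+1}$ along a simple path that crosses once from one cube to the other. We obtain a circuit with at most $C$ bits per site.
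\vspace{2mm}

\noindent{\it The mean divergence.} Let a bar denote expectation given all the signs $s=(s_m,s_\Phi)$. Two cubes of the same level in $\Lambda_m$ that share a face have the same $\bar\sigma$ on it. For siblings this is immediate from the recursion, and otherwise it follows from the same property for their parents. At level 0, the mean value on the upper face of $\Lambda_m$ in direction 1 is $\pi_m(1-\epsilon_m)s_m=\pi_{m+1}s_m$. This is also the mean value on the lower face of $\Lambda_{m+1}$. On all other outer faces the values are $0$. Hence $\bar\psi_i(y^i)=\bar\sigma_y(i,-)$ in every case, and $\bar D_y=\delta_y$, where
\[
\delta_Q=\sum_i\big(\bar\sigma_Q(i,+)-\bar\sigma_Q(i,-)\big).
\]
For a child $Q$ of $P$, of level $k$, the recursion gives
\[
\delta_Q=\frac{1-\epsilon_k}{2}\,\delta_P+\epsilon_k\sum_{\Phi}\pm s_\Phi .
\]
The sum is over the $d$ inner faces of $Q$, with a plus sign for an upper face and a minus sign for a lower one. Moreover, $\pi_m\delta_{\Lambda_m}=\pi_{m+1}s_m-\pi_ms_{m-1}$.

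Write $\gamma(Q)=\sum_{y\in Q}\gamma_y$ and $g_m=2^{-m}\gamma(\Lambda_m)$, so that $g_0=\gamma_o$. If $\Phi$ separates a lower cube $Q$ from an upper cube $Q'$, both of level $k=k(\Phi)$, put $g_\Phi=\gamma(Q)-\gamma(Q')$. Solving the recursion, we find
\[
\E\Big(\sum_y\gamma_yD_y\;\Big|\;s\Big)=\sum_{m<h}\pi_{m+1}(g_m-g_{m+1})s_m+\sum_\Phi2^{-k}\pi_k\epsilon_k\,g_\Phi s_\Phi .
\]
Let $Y=g_0^2+\sum_{m<h}(g_m-g_{m+1})^2$. Since the signs are independent, \eqref{eps} gives
\begin{equation}\label{varD}
\gamma_o^2+\Var\Big(\sum_y\gamma_yD_y\Big)\geq cY+c\lambda_h\sum_\Phi2^{-kd}g_\Phi^2.
\end{equation}

\noindent{\it Comparison with $\|\gamma\|^2$.} The differences between successive dyadic averages of $\gamma$ are orthogonal, so
\[
\|\gamma\|^2=\sum_m2^{-md}\gamma(\Lambda_m)^2+\sum_P\ \sum_{Q\ {\rm child\ of}\ P}2^{-kd}\big(\gamma(Q)-2^{-d}\gamma(P)\big)^2,
\]
where $k$ is the level of $Q$. The inner faces connect the $2^d$ children of $P$, so the double sum is at most $C\sum_\Phi2^{-kd}g_\Phi^2$. Since $g_m^2\leq(m+1)Y$, the first sum is
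\[
\sum_{m\leq h}2^{-m(d-2)}g_m^2\leq Y\sum_{m\leq h}(m+1)2^{-m(d-2)}\leq CY/\lambda_h.
\]
With \eqref{varD}, this proves the lemma. $\square$

\subsection{Proof of Lemma \ref{balance}}
Split $\Lambda_h$ into its $n^{d-1}$ lines in direction 1. The {\it line bits} of a line are the $(\nu+1)n$ bits $t_y$ and $t'_{y,l}$, $l\leq\nu$, stored on it. No gate outside the line bits reads them. By \eqref{energy}, given all other bits, the lines are independent. The total weight $Z_w(\tau)$ of a line depends only on the phase bit $\tau$ of the predecessor of its first site.

Write $w=\nu n\log2+s$ with $|s|\leq1$. The configurations without faults contribute $1$ to $Z_w(0)$ and $2^{\nu n}e^{-w}=e^{-s}$ to $Z_w(1)$. All other configurations together contribute at most
\[
2^{(\nu+1)n}e^{-3w}\leq e^32^{-n}.
\]
For large $n$, the continuous function $Z_w(1)-Z_w(0)$ therefore changes sign between $s=-1$ and $s=1$. We choose $w$ so that it vanishes.

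Summing out the line bits now gives a constant factor. The remaining bits have a law proportional to $\exp(-3\sum_yw_y\varphi'_y)$, where $\varphi'_y$ counts their faults at $y$. By acyclicity, these bits are in bijection with the coins and the fault indicators. This proves (1.). Given these bits, each line contains a fault with probability at most $C2^{-n}$, and (2.) follows from a union bound.

When there is no fault, $T_y$ equals $T^0_y=D^0_y+{\bf 1}_{y=o}t_o$, where $D^0$ is computed from the coins without faults. The coin $t_o$ is independent of $D^0$, so Lemma \ref{flux} gives $\Cov(T^0)\succeq c\lambda_h\Id$. Both $T$ and $T^0$ have at most $2n^d$ components, all bounded. By (2.), their covariance matrices differ by at most $Cn^{2d}2^{-n}=o(\lambda_h)$ in operator norm. This proves (3.). $\square$

\subsection{Proof of Theorem \ref{main}}
\noindent{\it The graph.} Apply Section \ref{sim} to the systems $\nu=1,2$, with the same $K$ and with the weights of Lemma \ref{balance}. The graph depends only on $K$ and the sets $\B_y$, so it is the same for both. Outside $\Lambda_h$ the functions $T_y$ are also the same, and we use the same $P_i$ there.

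Attach each share to the site storing its bit, with $\omega_y$ stored at $y$, and attach the cycles of the features of $y$ to $y$. At most $C_0$ variables are attached to a site, for an integer constant $C_0$. The map
\[
y\in\Lambda_m\ \mapsto\ \big(2^m+y_1,\ \lfloor(1+2^{-m}y_1)y_2\rfloor,\ldots,\lfloor(1+2^{-m}y_1)y_d\rfloor\big)
\]
is an injection of $\Lambda$ into $\{1,\ldots,2n\}^d$. The images of adjacent sites differ by at most 2 in each coordinate. Replace each point by a block of side $C_0$ and place the variables of a site in its block. Take the largest $h$ with $2C_0n\leq L$, so that $cL\leq n\leq L$. Unused points of $V$ become isolated vertices with parameter $0$. An edge of $G$ joins variables attached to sites at most two steps apart, so its length is at most $C$.

Let $F=F_{o,0}$ and $v_0=z_{F,2}$, and let $j_0$ be the index with support $\{z_{F,2},z_{F,3}\}$. The only term of \eqref{compiled} containing both variables is $e_{F,2}=z_{F,2}+z_{F,3}-2z_{F,2}z_{F,3}$. By \eqref{beta},
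\begin{equation}\label{root}
\theta^{(\nu)}_{j_0}=2\beta_F=w_o+O(1)=\nu n^d\log2+O(n^{d-1}).
\end{equation}

\noindent{\it Proof of (1.).} The bound on $\kappa^*$ follows from Lemmas \ref{compile} and \ref{balance}, since an isolated vertex only adds an eigenvalue $1/4$.

Expand $g=e_{F,1}+e_{F,2}$ in the $f_j$, and let $\gamma$ be its vector of coefficients on $J_{v_0}$. Then $\|\gamma\|\geq|\gamma_{j_0}|=2$, and the other terms of $g$ do not involve $v_0$. Flipping $v_0$ flips both $e_{F,1}$ and $e_{F,2}$. Given the other variables, either $g$ is identically $1$, or it takes the values $0$ and $2$, the latter with probability at most $e^{-2\beta_F}$. Its conditional variance is thus always at most $4e^{-2\beta_F}$. By \eqref{root}, $C_{min}\leq e^{-2\beta_F}\leq e^{-cp}$.
\vspace{2mm}

\noindent{\it Proof of (2.).} The first claim follows from \eqref{root}. Since edges have bounded length, $B(v_0,r)$ consists of variables attached to $\Lambda_0\cup\cdots\cup\Lambda_m$, for some $m$ with $2^m\leq Cr$. If $r\leq cL$ with $c$ small, then $m<h$.

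The gates and features of these sites read only bits stored at these sites. Define an ideal law for the attached variables as follows. Draw the coins and the $\omega_y$ uniformly, evaluate the gates without faults, and draw the shares. Give a cycle no defect if its feature is $0$ and one uniformly placed defect if it is $1$, and choose one of the two corresponding values of the cycle variables at random. This law does not depend on $\nu$.

By the sampling description in Section \ref{sim}, Lemma \ref{balance}(1.) and \eqref{surplus}, each of the two true laws can be coupled with the ideal one so that they agree unless there is a fault or a surplus defect at one of these sites. These sites have weights at least $cn^d/r^{d-1}$, so this event has probability at most $Cn^d\exp(-cn^d/r^{d-1})$. Since $n^d/r^{d-1}\geq cn$, the factor $Cn^d$ can be absorbed in the exponent when $L$ is large.
\vspace{2mm}

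\noindent{\it Proof of (3.).} Call a cell {\it clean} if no bit is faulty and $\sum_ie_{F,i}=F$ for every feature $F$. By Lemma \ref{balance}(2.) and \eqref{surplus}, all $N$ observations are clean with probability at least $1-CNn^d2^{-n}\geq1-Ne^{-cL}$. We work on this event.

The function $\mathcal H=\sum_Fw_F\sum_ie_{F,i}$ equals $\langle\gamma,f\rangle$ up to a constant, for some $\gamma\in\R^J$. For every cell,
\[
\mathcal H\geq\sum_Fw_FF=\mathcal H_0+2\sum_yw_yT_y,
\]
where $\mathcal H_0=(2K+1)\sum_yw_y$. We also have
\[
w\sum_{y\ \rm exit}t_y=\sum_yw_y(t_y-t_{y^1})\geq w_ot_o-\sum_yw_y\varphi_y .
\]
With \eqref{energy}, it follows that every cell satisfies
\[
\mathcal H\geq\mathcal H_0+2w_ot_o\qquad\mbox{and}\qquad\mathcal H\geq\mathcal H_0+2w\sum_{y\ \rm exit}t_y .
\]
Both are equalities at a clean cell.

For small $c$, a block $A$ of diameter at most $cL$ cannot contain both a share of $t_o$ and a share of the phase bit of an exit. One of the two right-hand sides is then unaffected by changes in $A$. A clean cell $x$ therefore minimizes $\mathcal H$ among the cells that agree with it outside $A$. For every $\theta$,
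\[
\frac{d}{ds}\Big|_{s=0}\log P_{\theta-s\gamma}(x_A\mid x_{V\setminus A})=\E_\theta(\mathcal H\mid x_{V\setminus A})-\mathcal H(x)\geq0.
\]
The inequality is strict if $A$ contains a variable $z_{F,i}$ with $e_{F,i-1}=e_{F,i}=0$, since flipping it increases $\mathcal H$. A clean cell has such a variable, and the blocks cover $V$. The composite loglikelihood thus has a positive derivative in the direction $-\gamma$ at every $\theta$, and has no maximum. $\square$

\subsection{Proof of Proposition \ref{rates}}
Let $l$ be the global loglikelihood or the conditional loglikelihood at a vertex, divided by $N$, and let $m$ be its number of parameters. Suppose that $\Sigma=-l''(\theta^*)\succeq\sigma\Id$ with $\sigma>0$. If $\|u\|\leq m^{-1/2}$, the function $\langle u,f\rangle$ varies by at most 1. Passing from $\theta^*$ to $\theta^*+u$ then multiplies each (conditional) probability by at least $e^{-1}$, so $-l''(\theta^*+u)\succeq e^{-1}\Sigma$. Suppose that
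\begin{equation}\label{radius}
2e\|\Sigma^{-1/2}l'(\theta^*)\|<\rho\leq\sqrt{\sigma/m}.
\end{equation}
Taylor's formula gives $l(\theta^*+u)<l(\theta^*)$ whenever $\|\Sigma^{1/2}u\|=\rho$. By concavity, $l$ has a maximizer, which is unique and lies within $\rho/\sqrt\sigma$ of $\theta^*$.

For (1.), we have $\sigma=\kappa^*$, $m=|J|$ and $\E\|\Sigma^{-1/2}l'(\theta^*)\|^2=|J|/N$. By Markov's inequality, \eqref{radius} holds for $\rho=6\sqrt{|J|/(\delta N)}$ with probability at least $1-\delta$.

For (2.), $m$ is bounded. The entries of $l'(\theta^*)$ and of $\Sigma-\mathcal I_v$ are averages of bounded independent centred variables. By Hoeffding's inequality, with probability at least $1-1/p$ they are all at most $C\sqrt{\log p/N}$ in absolute value, at every vertex. Under the condition on $N$, we may then take $\sigma=C_{min}/2$ and $\rho=C\sqrt{\log p/(\sigma N)}$ in \eqref{radius}. Averaging over the vertices of $S(j)$ preserves the bound on each coordinate. $\square$

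\end{document}
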